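\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\allowdisplaybreaks
\begin{document}
\title{Instance-Optimal Clustering and Distribution Matching with Bandit Feedback on Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study clustering and distribution matching with bandit feedback in the framework of Yavas, Huang, Tan, and Scarlett, without sending the error probability $\delta$ to zero and without bounding the alphabet size. The complexity $n^*$ of an instance $P$ is the least average number of pulls of a $\delta$-correct algorithm that may be tailored to $P$ but not to the names of its symbols. We ask what $n^*$ is, and how closely one algorithm can approach it on all instances. For a fixed number of arms, and up to factors polylogarithmic in $n^*$, both answers are governed by an integer $d$ that is read off from the hypotheses. First, $n^*$ is given by the asymptotic formula $\log(1/\delta)/T^*$, evaluated after each symbol is replaced by its vector of counts in a sample of size $n^*$. This holds whenever $\log(1/\delta)\ge (n^*)^{(d-1)/(d+1)}$, and that exponent cannot be lowered. In particular, it holds at every confidence level for odd arm identification and binary clustering. Second, we determine the worst-case price of not knowing the instance for every problem in the framework and every $\delta$. For clustering into $N\ge3$ groups at fixed $\delta$, the best guarantee is $(n^*)^{7/4-3/(2N)}$ pulls. In general, the price disappears exactly when $\log(1/\delta)$ reaches $(n^*)^{d/(d+2)}$.
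\end{abstract}

\section{Introduction}
Pure exploration with fixed confidence has a precise asymptotic theory, which begins with Chernoff \cite{chernoff} and took its present form in \cite{gk}. For a fixed instance $P$, the optimal average number of pulls is $(1+o(1))\log(1/\delta)/T^*(P)$ as $\delta\to0$, where $T^*(P)$ is the value of a maximin problem. This formula charges the learner only for confirming the answer on an instance that it already knows. At moderate confidence, learning what to look for can cost much more \cite{sjr}. For Gaussian best arm identification, the missing cost was recently identified in \cite{akl,yzz}.

The gap is especially wide when the task is to cluster distributions on a large alphabet, such as users described by the items they choose. Two distributions that are uniform on unknown disjoint sets of size $k$ are perfectly separated according to $T^*$. Yet they cannot be told from two equal distributions until some symbol repeats, which takes about $\sqrt k$ samples. We ask what should replace $\log(1/\delta)/T^*(P)$ in such cases, and whether the replacement can be attained.

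\subsection{Problem Setting}
We use the framework of Yavas et al.\ \cite{yhts}. There are $K$ arms with unknown distributions on a finite alphabet, and each hypothesis specifies which arms have equal distributions. The framework contains the following problems.
\begin{enumerate}
\item \emph{Matching pairs:} each of $M$ nominal arms has the same distribution as exactly one of the $K-M$ candidate arms.
\item \emph{Odd arm identification} \cite{vs}: all arms but one have the same distribution.
\item \emph{$N$-ary clustering} \cite{yzt}: the arms form $N$ groups of unknown sizes, where $2\le N<K$.
\end{enumerate}
Suppose that the equalities asserted by two different hypotheses are imposed together. We denote by $d$ the largest number of distributions that can remain free. In the three examples, $d$ equals $K-M-1$, $1$, and $N-1$, respectively.

Renaming the symbols does not change the answer to any of these problems. We therefore measure an instance by the cost $n^*$ of the best $\delta$-correct algorithm that knows the instance up to such a renaming. This cost lower bounds that of every $\delta$-correct algorithm that treats the symbols alike.

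\subsection{Asymptotic, Minimax, and Competitive Bounds}
Yavas et al.\ \cite{yhts} compute $T^*(P)$ and show that their algorithm \textsf{TaS-FW} attains it as $\delta\to0$. Their remainder term depends on the alphabet size and on the smallest symbol probability. Kumar, Pote, and Scarlett \cite{kps} point out that such analyses leave the role of the alphabet open. They give nearly tight bounds for a constant number of clusters, in the worst case over instances with a given alphabet size and total variation separation.

Our benchmark comes from the competitive framework of Acharya et al.\ \cite{a11,a12}. For closeness testing and classification with two distributions, they show in \cite{a12} that $\tO(n^{3/2})$ samples suffice, and $\tOm(n^{7/6})$ can be necessary, to match the best symmetric test that uses $n$ samples. For uniformity testing, Blanc, Canonne, and Waingarten \cite{bcw} obtain a polylogarithmic competitive ratio. These results concern one or two distributions. With more arms a new effect appears: samples from one arm help to recognize the symbols on which two other arms differ.

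The main obstacle to computing $n^*$ is that averaging over renamings turns likelihoods into permanents. In distribution estimation, Orlitsky and Suresh \cite{os} avoid permanents by using a stronger oracle, which knows the total probability of the symbols with each count. Han et al.\ \cite{hnsw} use a weaker oracle, which treats each symbol separately, and lose $\tO(n^{-2/3})$ per sample. Over $n$ samples, a loss of that size would exceed the entire information $\log(1/\delta)$ that a test needs at fixed $\delta$.

\subsection{Contributions}
Write $L=\log(1/\delta)$. The following statements hold for fixed $K$, uniformly over alphabets and instances, and up to factors polylogarithmic in $n^*$.
\begin{enumerate}
\item \emph{A formula for the complexity of an instance.} Let $P^{(n)}$ be the instance obtained by replacing each symbol with its vector of counts in an independent sample of size about $n$ from every arm. Theorems~\ref{th:conv} and~\ref{th:ach} show that $n^*$ is the solution of
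\begin{equation}\label{eq:fix}
n=\frac{L}{T^*(P^{(n)})}
\end{equation}
whenever $L\ge (n^*)^{(d-1)/(d+1)}$. For $d=1$ this condition is vacuous. For $d\ge2$, Theorem~\ref{th:hard}(b) shows that its exponent is the best possible.
\item \emph{The price of not knowing the instance.} Define
\begin{equation}\label{eq:Gamma}
\Gamma(n)\triangleq1+\left(\frac{n^{d/(d+2)}}{L}\right)^{1/2}+\left(\frac{n^{(d-1)/(d+1)}}{L}\right)^{3/4}.
\end{equation}
Theorem~\ref{th:univ} gives one algorithm that stops after $n^*\Gamma(n^*)$ pulls on average on every instance. Theorem~\ref{th:hard}(a) shows that this guarantee is optimal for each problem in the framework and each $\delta$. At fixed $\delta$, the optimal exponent of $n^*$ is $\frac74-\frac3{2(d+1)}$ for $d\ge2$, which gives $\frac54,\frac{11}8,\frac{29}{20},\dots$. For $d=1$ it agrees with the lower bound in \cite{a12}.
\item \emph{Two tools for renamed samples.} Lemma~\ref{le:sketch} compresses a Poisson count into a sketch with few likely values, from which the count can be resampled exactly. Lemma~\ref{le:sim} shows that what the counts of all other symbols reveal about a frequent symbol can be simulated from polylogarithmically more data on that symbol alone.
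\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{le:loo} uses Robbins' identity \cite{robbins}. Pooling symbols by their counts follows \cite{os}, and our sketch is a common-information variable in the sense of \cite{kle}. The expansion in Lemma~\ref{le:sim} is in the spirit of Roos \cite{roos}. Our chi-square statistic is that of \cite{a12,cdvv}. One family of hard instances extends the construction in \cite{a12} to $d$ dimensions. Another hides light symbols among heavier ones, the device behind the exponent $3/4$ for Hellinger closeness testing in \cite{dk}.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:conv} presents the converse bounds, and Section~\ref{sec:alg} presents the algorithm and the achievability bounds. Section~\ref{sec:proof} contains the proofs. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and conclude.

\section{Problem Formulation}\label{sec:form}
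\subsection{Notation}
Throughout, $\delta\in(0,\frac1{16}]$ and $L=\log\frac1\delta$. The letters $C$, $c$, and $n_0$ denote positive constants that depend only on $K$ and may change between occurrences. The symbols $\tO$ and $\tOm$ hide a factor $C\log^C(n+2)$, where $n$ is the sample size appearing in the argument. Nothing hidden depends on the alphabet or on the instance.

We write $\Poi(\lambda)$ for the law of independent Poisson variables with mean array $\lambda$, and $\|\cdot\|$ for the $\ell_1$-norm of a signed measure. Square roots of vectors are taken entrywise. If $X$ is Poisson or binomial with mean $\lambda$, then the Chernoff bound gives
\begin{equation}\label{eq:tail}
\Pp[|\sqrt X-\sqrt\lambda|\ge z]\le2e^{-z^2}.
\end{equation}
The triangular discrimination between two finite measures is
\[
\Delta(\alpha,\alpha')\triangleq\sum_o\frac{(\alpha(o)-\alpha'(o))^2}{\alpha(o)+\alpha'(o)},\qquad 0/0\triangleq0.
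\]
It satisfies the data processing inequality, and each summand is $3$-Lipschitz in each of its two arguments.

\subsection{Problem Statement}
An instance is a tuple $P=(P_1,\dots,P_K)$ of distributions on a finite alphabet $\mc X$ with $|\mc X|\ge2$. A hypothesis $\sigma$ is a family of disjoint subsets of $[K]=\{1,\dots,K\}$, each of size at least two, called clusters. The remaining arms are unconstrained. The \emph{blocks} of $\sigma$ are its clusters together with the unconstrained arms taken as singletons. Let $\mc E(\sigma)$ be the set of pairs of arms that share a cluster. A problem is a set $\mc C$ of at least two hypotheses. We keep the non-domination assumption of \cite{yhts}.

\begin{assumption}\label{as}
If $\sigma\ne\sigma'$ belong to $\mc C$, then $\mc E(\sigma')\not\subseteq\mc E(\sigma)$.
\end{assumption}

Let $\Lambda_\sigma$ be the set of instances in which the arms of each cluster of $\sigma$ have a common distribution, shared by no arm outside that cluster. We also require that every other $\sigma'\in\mc C$ have a pair $\{a,b\}\in\mc E(\sigma')$ with $P_a\ne P_b$; this only removes the instances with $T^*(P)=0$. Put $\Lambda=\bigcup_\sigma\Lambda_\sigma$, and let $\sigma_P$ be the hypothesis with $P\in\Lambda_{\sigma_P}$. By Assumption~\ref{as}, an instance whose classes of equal arms are exactly the blocks of $\sigma$ lies in $\Lambda_\sigma$. Hence every instance that is constant on the clusters of $\sigma$ lies in the closure of $\Lambda_\sigma$.

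An algorithm pulls arms adaptively, may randomize, stops after $\tau\ge1$ pulls, and outputs a hypothesis. It is $\delta$-correct if, for every $P\in\Lambda$, it stops almost surely and outputs $\sigma_P$ with probability at least $1-\delta$. For a permutation $\rho$ of $\mc X$, the renamed instance $P^\rho$ is defined by $P^\rho_a(\rho(x))=P_a(x)$.

\begin{definition}
The complexity of $P\in\Lambda$ is
\[
n^*_\delta(P)\triangleq\inf_{\delta\text{-correct algorithms}}\ \max_\rho\ \E_{P^\rho}[\tau].
\]
The dimension $d$ of $\mc C$ is the largest number of connected components of the graph on $[K]$ with edge set $\mc E(\sigma)\cup\mc E(\sigma')$, over $\sigma\ne\sigma'$ in $\mc C$.
\end{definition}

In each example of the introduction, all hypotheses have the same number of blocks, namely $K-M$, $2$, and $N$. A second hypothesis merges at least two blocks, and it can be chosen to merge exactly two. This gives the stated values of $d$.

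\section{Converse (Lower) Bounds}\label{sec:conv}
For a tuple $Q$ of distributions on a countable set, let
\[
T(Q,\sigma)\triangleq\sup_{w}\min_{\sigma'\ne\sigma}\sum_{\mc A\in\sigma'}\inf_{R}\sum_{a\in\mc A}w_aD(Q_a\|R),
\]
where $w$ ranges over probability vectors on $[K]$ and $R$ over distributions. The constant in \cite[Th.~1]{yhts} is $T^*(P)=T(P,\sigma_P)$.

Fix $P\in\Lambda$ and a real number $n>0$. Put $\lambda_{xa}=nP_a(x)$ and $\lambda_x=(\lambda_{xa})_{a\in[K]}$. Let $V_x\sim\mu_x\triangleq\Poi(\lambda_x)$ be independent for $x\in\mc X$. These are the counts obtained by pulling each arm a $\Poi(n)$ number of times. Define the smoothed instance and the solution of \eqref{eq:fix} by
\[
P^{(n)}_a\triangleq\sum_xP_a(x)\mu_x,\qquad n^\circ_\delta(P)\triangleq\inf\{n>0:nT(P^{(n)},\sigma_P)\ge L\}.
\]
By thinning and data processing, $T(P^{(n)},\sigma_P)$ is nondecreasing in $n$ and at most $T^*(P)$. It tends to $T^*(P)$, because $V_x/n$ reveals the sufficient statistic $(P_a(x))_a$ with probability tending to one. Thus $n^\circ_\delta(P)\sim L/T^*(P)$ as $\delta\to0$. For odd arm identification with the two uniform distributions of the introduction, $T(P^{(n)},\sigma_P)$ has order $\min\{1,n/k\}$, so $n^\circ_\delta(P)$ has order $L+\sqrt{kL}$.

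It is convenient to work with pairs of arms. Given a random variable $O_x$ for each $x\in\mc X$, write
\[
\Delta_{ab}[O_x]\triangleq\Delta\Big(\sum_x\lambda_{xa}\mathrm{Law}(O_x),\ \sum_x\lambda_{xb}\mathrm{Law}(O_x)\Big).
\]
Let $\Phi_{-x}$ be the multiset $\{V_y:y\ne x\}$. Define
\[
F_{ab}(n)\triangleq\Delta_{ab}[V_x]=n\Delta(P_a^{(n)},P_b^{(n)}),\qquad J_{ab}(n)\triangleq\Delta_{ab}[V_x,\Phi_{-x}].
\]
Let $F_{\sigma'}$ and $J_{\sigma'}$ be their maxima over $\{a,b\}\in\mc E(\sigma')$. By thinning, $F_{ab}(n)/n$ and $J_{ab}(n)/n$ are nondecreasing.

For nonnegative numbers $(\alpha_a)_{a\in\mc A}$ with mean $\bar\alpha$,
\begin{equation}\label{eq:js}
\sum_{a\in\mc A}\alpha_a\log\frac{\alpha_a}{\bar\alpha}\le\sum_{a\in\mc A}\frac{(\alpha_a-\bar\alpha)^2}{\bar\alpha}\le\sum_{\{a,b\}\subseteq\mc A}\frac{(\alpha_a-\alpha_b)^2}{\alpha_a+\alpha_b}.
\end{equation}
When $|\mc A|=2$, the left side is at least half the right side by Pinsker's inequality. Using $w_a=1/K$ in one direction and $w_a\le1$ in the other, we obtain
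\begin{equation}\label{eq:TF}
c\min_{\sigma'\ne\sigma_P}F_{\sigma'}(n)\le nT(P^{(n)},\sigma_P)\le C\min_{\sigma'\ne\sigma_P}F_{\sigma'}(n).
\end{equation}

The next lemma is a change of measure between mixtures. A \emph{weight array} $\omega=(\omega_a)_{a\in[K]}$ consists of finite measures on $\mc X$ with $\|\omega_a\|\ge1$. Its instance is $(\omega_a/\|\omega_a\|)_a$.

\begin{lemma}\label{le:com}
Fix a $\delta$-correct algorithm, hypotheses $\sigma\ne\sigma'$, and $\bar\tau\ge1$. Let $\omega$ and $\omega'$ be random weight arrays, with $\omega'$ constant on the clusters of $\sigma'$. Suppose that with probability at least $7/8$, the instance of $\omega$ lies in $\Lambda_\sigma$ and has $\E[\tau]\le\bar\tau$. Then, for $m\ge32K\bar\tau$,
\[
D\big(\E\,\Poi(m\omega)\,\big\|\,\E\,\Poi(m\omega')\big)\ge L/4.
\]
\end{lemma}
\begin{IEEEproof}
Given the counts, put the observations of each arm in random order and feed them to the algorithm. Consider the event that each arm has at least $8\bar\tau$ observations and the algorithm outputs $\sigma$ within $8\bar\tau$ pulls. By Chebyshev's inequality, some arm has too few observations with probability at most $4K/m\le1/8$. By Markov's inequality, the event therefore has probability at least $1-3/8-\delta\ge1/2$ under the first mixture.

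The probability of outputting $\sigma$ within $8\bar\tau$ pulls is continuous in the instance, so it is at most $\delta$ on the closure of $\Lambda_{\sigma'}$. The event thus has probability at most $\delta$ under the second mixture. By data processing, the divergence is at least $L/2-\log2\ge L/4$.
\end{IEEEproof}

\begin{lemma}\label{le:loo}
Let $n^*=n^*_\delta(P)$ and $n\ge64Kn^*$. Then $J_{\sigma'}(n)\ge cLn/n^*$ for every $\sigma'\ne\sigma_P$.
\end{lemma}
\begin{IEEEproof}
By monotonicity, we may take $n=64Kn^*$. Obtain $Q$ from $P$ by averaging the distributions within each cluster of $\sigma'$. Let $\rho$ be a uniform permutation, and put $\bar P=\E\,\Poi(nP^\rho)$ and $\bar Q=\E\,\Poi(nQ^\rho)$. Lemma~\ref{le:com} with $\bar\tau=2n^*$ gives $D(\bar P\|\bar Q)\ge L/4$.

Define $\tilde V\sim\bar P$ by $\tilde V_{\rho(x)}=V_x$. For a symbol $y$ and a count array $v$, put
\[
\alpha_a(y,v)\triangleq\sum_x\lambda_{xa}\Pp[\rho(x)=y,\tilde V=v]=(v_{ya}+1)\bar P(v+1_{ya}),
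\]
where $1_{ya}$ is a unit array. The equality holds because $\lambda\,\Poi(\lambda)(k)=(k+1)\Poi(\lambda)(k+1)$.

For each symbol $y$ and block $\mc A$ of $\sigma'$, list in random order the observations of $y$ that come from arms in $\mc A$, and record the arm of each. The lengths of these lists have the same joint law under $\bar P$ and $\bar Q$. Given the lengths, under $\bar Q$ the recorded arms are independent and uniform on their blocks.

We apply the chain rule to the recorded arms. By convexity, each term can only increase if we condition on all the other recorded arms. Consider an entry of the list $(y,\mc A)$, and let $v$ be the count array of all other entries. Under $\bar P$, its arm has conditional law proportional to $(\alpha_a(y,v))_{a\in\mc A}$. The expected number of entries with this $(y,\mc A,v)$ is $\sum_{a\in\mc A}\alpha_a(y,v)$. Hence $D(\bar P\|\bar Q)$ is at most the sum over $(y,\mc A,v)$ of the left side of \eqref{eq:js}, and
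\[
L/4\le\sum_{\{a,b\}\in\mc E(\sigma')}\Delta_{ab}[\rho(x),\tilde V]\le K^2J_{\sigma'}(n).
\]
The last step holds because $(\rho(x),\tilde V)$ is generated from $(V_x,\Phi_{-x})$ by placing the vectors in random order.
\end{IEEEproof}

The quantity $J_{ab}$ still involves all symbols jointly. Our first theorem replaces it by the single-letter quantity $F_{ab}$.

\begin{theorem}\label{th:conv}
Let $P\in\Lambda$ and $n^*=n^*_\delta(P)$. If $L\ge(n^*)^{(d-1)/(d+1)}$, and in particular if $d=1$, then $n^\circ_\delta(P)\le\tO(n^*)$.
\end{theorem}

The second theorem limits what a single algorithm can do, and shows that the condition in Theorem~\ref{th:conv} is needed.

\begin{theorem}\label{th:hard}
Let $\mc C$ be any problem of dimension $d$, and let $n\ge\max\{L,n_0\}$.
\begin{enumerate}
\item[(a)] There is an alphabet on which every $\delta$-correct algorithm has an instance $P$ of full support with
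\[
n^*_\delta(P)\le Cn\qquad\text{and}\qquad\E_P[\tau]\ge\tOm(n\Gamma(n)).
\]
\item[(b)] If $d\ge2$, some instance has $n^*_\delta(P)\le Cn$ and $n^\circ_\delta(P)\ge\tOm\big(n\,(n^{(d-1)/(d+1)}/L)^{1/4}\big)$.
\end{enumerate}
\end{theorem}
Theorems~\ref{th:conv} and~\ref{th:hard} are proved in Sections~\ref{sec:pconv} and~\ref{sec:phard}.

\section{A Sketch-and-Test Strategy (\textsf{SaT}) and Achievability (Upper) Bounds}\label{sec:alg}
Our algorithm uses a pilot sample from all arms to merge symbols that look alike. It then compares pairs of arms on the merged alphabet. A \emph{round} has a pilot size $n$, a test size $m$, and a threshold $\beta$.

\textbf{Sketching:} Take two independent batches of $\Poi(n)$ pulls from each arm. Let $V_{xa}$ be the count of symbol $x$ in the first batch of arm $a$, and let $W_{xa}$ be its count in both batches. The sketch of a pair $(V,W)$ is the triple $(k,l,r)$, where $k=\lfloor\sqrt V\rfloor$ and $l=\lfloor\sqrt W\rfloor$. To obtain $r$, draw $V-k^2$ balls without replacement from an urn of $W-k^2$ balls, of which $W-l^2$ are red, and count the red balls drawn.

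The \emph{label} $G_x$ consists of the $K$ sketches of $x$ and an independent fair bit. The nonempty sets $\mc S_g=\{x:G_x=g\}$ are called \emph{classes}.

\textbf{Testing:} Take a fresh batch of $\Poi(m)$ pulls from each arm. For a pair $\{a,b\}$, let $X_g$ and $X'_g$ count the outcomes of the two arms in $\mc S_g$. Put $S_g=X_g+X'_g$ and
\[
U_g=\frac{(X_g-X'_g)^2-S_g}{S_g},\qquad\mc I_1=\{g:S_g\ge1\},\qquad\mc I_2=\{g:S_g=2\}.
\]
The pair is \emph{separated} if
\begin{equation}\label{eq:test}
\sum_{g\in\mc I_i}U_g>2\sqrt{|\mc I_i|\beta}+2\beta\qquad\text{for $i=1$ or $i=2$.}
\end{equation}

\textbf{Stopping rule and recommendation:} A hypothesis $\sigma$ is eliminated once some pair in $\mc E(\sigma)$ is separated. Algorithm~\ref{alg} gives the schedule of rounds.

\begin{algorithm}[!htbp]
\caption{\textsf{SaT}}\label{alg}
\begin{algorithmic}[1]
\FOR{stage $j=2,3,\dots$}
\STATE $\beta_j\gets\log(K^2j^7/\delta)$
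\STATE For each $i\in[j]$, run $j^4$ independent rounds with $(n,m,\beta)=(2^i,2^j,\beta_j)$.
\STATE If at most one hypothesis remains, stop and output it (any hypothesis if none remains).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:univ}
\textsf{SaT} is $\delta$-correct. For every alphabet and every $P\in\Lambda$, with $n^*=n^*_\delta(P)$, it satisfies $\E_P[\tau]\le\tO(n^*\Gamma(n^*))$.
\end{theorem}

\begin{theorem}\label{th:ach}
For every alphabet and every $P\in\Lambda$, we have $n^*_\delta(P)\le\tO(n^\circ_\delta(P))$.
\end{theorem}
The proofs appear in Sections~\ref{sec:puniv} and~\ref{sec:pach}. Theorem~\ref{th:univ} matches Theorem~\ref{th:hard}(a), and Theorem~\ref{th:ach} matches Theorem~\ref{th:conv}.

\section{Proofs of the Theorems}\label{sec:proof}
Section~\ref{sec:psketch} shows that the classes are few and retain the information $J_{ab}$. Section~\ref{sec:pconv} combines these facts with a simulation argument to prove Theorem~\ref{th:conv}. Sections~\ref{sec:puniv} and~\ref{sec:pach} prove the achievability bounds, and Section~\ref{sec:phard} constructs the hard instances.

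Throughout, $n\ge n_0$ and $\kappa=\lceil C_0\log n\rceil$, where $C_0$ is a large constant. In particular, $2Ke^{-\kappa^2}\le n^{-10}$.

\subsection{Properties of the Sketch}\label{sec:psketch}
Put $u_x=\sqrt{\lambda_x}$. For a given pair $\{a,b\}$, put
\[
s_x=\lambda_{xa}+\lambda_{xb},\qquad t_x=\lambda_{xa}-\lambda_{xb},\qquad\epsilon_x=t_x/s_x,\qquad\theta_x=t_x/\sqrt{s_x}.
\]
Note that $(u_{xa}-u_{xb})^2\le\theta_x^2\le2(u_{xa}-u_{xb})^2$. Extend $s$ and $t$ additively to sets of symbols, and define
\[
\psi(\mc S)=\frac{t(\mc S)^2}{s(\mc S)},\qquad Y_{ab}=\sum_g\psi(\mc S_g),\qquad I_{ab}=\E[Y_{ab}].
\]
Let $\mc G$ be the event that, for every symbol $x$ and arm $i$, the sketch $(k,l,r)$ satisfies
\[
\max\{|k-u_{xi}|,\ |l-\sqrt2u_{xi}|,\ r\}\le\kappa.
\]
A count vector $v$ is called \emph{low} if $\min_i\lfloor\sqrt{v_i}\rfloor<5\kappa$. Whether $V_x$ is low is determined by $G_x$, so we also speak of low labels and low classes.

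\begin{lemma}\label{le:sketch}
Neither the conditional law of $G_x$ given $W_x$ nor that of $V_x$ given $G_x$ depends on $x$. Moreover, $\Pp[\mc G^{\mathrm c}]\le n^{-10}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sketch}.
\end{IEEEproof}

Let $G=(G_y)_{y\in\mc X}$. By definition, $I_{ab}=\Delta_{ab}[G_x,G]$. From $(G_x,G)$ we know the multiset of the other labels. By Lemma~\ref{le:sketch}, we can then generate $(V_x,\Phi_{-x})$, and $V_x$ is low exactly when $G_x$ is low. Data processing gives
\begin{equation}\label{eq:FJI}
F_{ab}(n)\le J_{ab}(n)\le I_{ab},\qquad J^{\mathrm{low}}_{ab}(n)\le\E\sum_{g\text{ low}}\psi(\mc S_g),
\end{equation}
where $J^{\mathrm{low}}_{ab}$ is the part of the sum defining $J_{ab}$ in which the value of $V_x$ is low.

A symbol $x$ is \emph{far} for $\{a,b\}$ if $|u_{xa}-u_{xb}|\ge6\kappa$.

\begin{lemma}\label{le:count}
(a) For every pair, $\sum_{x\text{ far}}\theta_x^2\le C(F_{ab}(n)+1)$. Consequently, $\max_x\theta_x^2\le C(F_{ab}(n)+\kappa^2)$.

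(b) Let $\sigma'\ne\sigma_P$. On $\mc G$, there are at most $\tO(n^{d/(d+2)})+CF_{\sigma'}(n)$ classes, and at most $\tO(n^{(d-1)/(d+1)})+CF_{\sigma'}(n)$ of them are low.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

\begin{lemma}\label{le:mom}
Let $\sigma'\ne\sigma_P$ and $\{a,b\}\in\mc E(\sigma')$. Then
\begin{align}
\E\sum_{g\text{ low}}\psi(\mc S_g)&\le\tO\big(F_{\sigma'}(2n)+n^{(d-1)/(d+1)}\big),\label{eq:mean}\\
\Var[Y_{ab}]&\le C(I_{ab}+\kappa^2)(\kappa I_{ab}+1).\label{eq:var}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mom}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:conv}}\label{sec:pconv}
Inequalities \eqref{eq:FJI} and \eqref{eq:mean} control the low part of $J_{ab}$. The next lemma controls the rest.

\begin{lemma}\label{le:sim}
There are an integer $H_1\le C\kappa^5$ and a Markov kernel, which may depend on $P$ and $n$, with the following property. For every $x$ with $\min_iu_{xi}\ge4\kappa$, the kernel maps $\Poi(H_1\lambda_x)$ to a law within $\ell_1$-distance $Cn^{-2}$ of the law of $\Phi_{-x}$.
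\end{lemma}
\begin{IEEEproof}
\emph{An expansion.} We view $\mu_y$ as the law of a one-element multiset, and multiply signed measures on multisets by convolution under union. This product is commutative, the $\ell_1$-norm is submultiplicative, and $\Phi_{-x}$ has law $\prod_{y\ne x}\mu_y$. For distinct symbols $y_1,\dots,y_k$, put $\Pi_j=\prod_{y\notin\{y_1,\dots,y_j\}}\mu_y$. Then
\begin{equation}\label{eq:newton}
\prod_{y\ne x}\mu_y=\sum_{j=1}^k\Pi_j\prod_{i<j}(\mu_{y_i}-\mu_x)+\mathrm{Rem}.
\end{equation}
Here $\mathrm{Rem}=0$ if $x$ is one of the $y_i$, and otherwise
\[
\mathrm{Rem}=\prod_{i\le k}(\mu_{y_i}-\mu_x)\prod_{y\notin\{x,y_1,\dots,y_k\}}\mu_y.
\]
This follows by induction, on writing $\mu_{y_j}=\mu_x+(\mu_{y_j}-\mu_x)$ in the previous remainder. If $y_j=x$, the previous remainder equals the $j$th term, and all later terms vanish.

\emph{The kernel.} Let $R=\lceil2\log_2n\rceil$, let $H=\lceil C\kappa^4\rceil$ with $C$ large, and put $H_1=RH$. Split the input into independent vectors $Z_0,\dots,Z_{R-1}\sim\Poi(H\lambda_x)$. Consider the symbols $y$ with $\|u_y-\sqrt{Z_0/H}\|_\infty\le\kappa/\sqrt H$. Let $y_1,\dots,y_k$ be the first $R$ of them in a fixed order, or all of them if there are fewer. If there are none, the output is arbitrary.

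For $i\ge1$, let $\hat\mu_i$ be the law of independent $\Bin(Z_{ia},1/H)$ variables, $a\in[K]$, so that $\E\hat\mu_i=\mu_x$. Define
\[
\hat\Pi=\sum_{j=1}^k\Pi_j\prod_{i<j}(\mu_{y_i}-\hat\mu_i).
\]
This signed measure has total mass one and norm at most $2^R\le2n^2$. The kernel samples from its normalized positive part, which lies at distance $2\|\hat\Pi_-\|$ from $\hat\Pi$. By independence, $\E[\hat\Pi\mid Z_0]$ is the sum in \eqref{eq:newton}. It remains to bound $\mathrm{Rem}$ and the negative part $\hat\Pi_-$.

\emph{Comparison of the factors.} Call $Z_i$ typical if $\|\sqrt{Z_i/H}-u_x\|_\infty\le\kappa/\sqrt H$. By \eqref{eq:tail}, this fails with probability at most $n^{-10}$. Let $\mc T=\{v:\|\sqrt v-u_x\|_\infty\le2\kappa\}$. Let $\nu=\mu_{y_i}$ with $Z_0$ typical, or $\nu=\hat\mu_i$ with $Z_i$ typical. We claim that
\begin{equation}\label{eq:close}
\nu(\mc T^{\mathrm c})\le n^{-10},\qquad|\log(\nu/\mu_x)|\le1/10\ \text{ on }\mc T.
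\end{equation}
The first part follows from \eqref{eq:tail}. For the second, work in one coordinate, where $\mu_x$ has mean $\lambda=u^2$ with $u\ge4\kappa$. The mean $\lambda'$ of $\nu$ satisfies $|\sqrt{\lambda'}-u|\le2\kappa/\sqrt H$. For $|\sqrt v-u|\le2\kappa$,
\[
\left|\log\frac{\Poi(\lambda')(v)}{\Poi(\lambda)(v)}\right|=\left|\int_\lambda^{\lambda'}\frac{v-z}z\,dz\right|\le\frac{C\kappa^2}{\sqrt H}.
\]
In the binomial case, write $Z=H\lambda'$. Then $v/Z\le6/H$, and Stirling's formula gives
\[
\frac{\Bin(Z,1/H)(v)}{\Poi(\lambda')(v)}=\frac{\Poi(Z-\lambda')(Z-v)}{\Poi(Z)(Z)}=\big(1+O(1/H)\big)e^{-\vartheta},
\]
where $0\le\vartheta\le(v-\lambda')^2/(Z-\lambda')\le C\kappa^2/H$. Our choice of $H$ now gives \eqref{eq:close}.

\emph{The error.} An atypical $Z_0$ contributes at most $2n^{-10}$, so suppose that $Z_0$ is typical. Then $x$ qualifies for the list. Either $x$ is listed and $\mathrm{Rem}=0$, or $k=R$. In the latter case, \eqref{eq:close} gives $\|\mu_{y_i}-\mu_x\|\le1/2$, so $\|\mathrm{Rem}\|\le n^{-2}$.

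If all the $Z_i$ are typical, then \eqref{eq:close} gives the pointwise bound
\[
|\mu_{y_i}-\hat\mu_i|\le\tfrac12\mu_{y_{i+1}}+\zeta_i,\qquad i<k,
\]
where $\zeta_i\ge0$ and $\|\zeta_i\|\le2n^{-10}$. Now $\Pi_j\prod_{i<j}\mu_{y_{i+1}}=\Pi_1$. Hence the $j$th term of $\hat\Pi$ is bounded in absolute value by $2^{1-j}\Pi_1$ plus a measure of mass at most $2jn^{-10}$. The first term equals $\Pi_1$, and $\sum_{j\ge2}2^{1-j}\le1$. Therefore $\|\hat\Pi_-\|\le2R^2n^{-10}$. The event that some $Z_i$ is atypical adds at most $2Rn^{-8}$ to $\E\|\hat\Pi_-\|$.
\end{IEEEproof}

In the part of $J_{ab}(n)$ where $V_x$ is not low, replace $\Phi_{-x}$ by the output of this kernel on an independent input. If $\min_iu_{xi}\ge4\kappa$, the joint law changes by at most $Cn^{-2}$, because $V_x$ and $\Phi_{-x}$ are independent. For every other $x$, the vector $V_x$ is low with probability at least $1-n^{-10}$. By the Lipschitz property of $\Delta$, this part of $J_{ab}(n)$ changes by at most $C$.

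The modified pair is generated from $\Poi((H_1+1)\lambda_x)$. Data processing, \eqref{eq:FJI}, and \eqref{eq:mean} therefore give
\begin{equation}\label{eq:JF}
J_{\sigma'}(n)\le\tO\big(F_{\sigma'}((H_1+1)n)+n^{(d-1)/(d+1)}\big).
\end{equation}
Take $n=\gamma n^*$ with $\gamma\ge\max\{64K,n_0\}$. By Lemma~\ref{le:loo}, the left side of \eqref{eq:JF} is at least $c\gamma L$. By the hypothesis of the theorem, $n^{(d-1)/(d+1)}\le\gamma^{(d-1)/(d+1)}L$. This exponent is less than one, so a sufficiently large $\gamma=C\log^C(n^*+2)$ gives $F_{\sigma'}((H_1+1)n)\ge L$ for every $\sigma'\ne\sigma_P$. By \eqref{eq:TF} and monotonicity, $n^\circ_\delta(P)\le CH_1n\le\tO(n^*)$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:univ}}\label{sec:puniv}
\begin{lemma}\label{le:test}
Let $X\sim\Poi(\alpha)$ and $X'\sim\Poi(\alpha')$ be independent, indexed by at most $B_1$ classes, and let $\beta\ge1$. If $\alpha=\alpha'$, then \eqref{eq:test} holds with probability at most $2e^{-\beta}$. If
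\[
\sum_ge^{-(\alpha_g+\alpha'_g)/2}\le B_2\qquad\text{and}\qquad\Delta(\alpha,\alpha')\ge C\big(\beta+\sqrt{B_1\beta}+B_2^{3/4}\beta^{1/4}\big),
\]
then \eqref{eq:test} holds with probability at least $1/2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:test}.
\end{IEEEproof}

\subsubsection{Error probability}
A wrong output requires that $\sigma_P$ be eliminated. By Lemma~\ref{le:test}, applied conditionally on the labels, this has probability at most $\sum_{j\ge2}j^5K^2e^{-\beta_j}<\delta$.

\subsubsection{Expected stopping time}
Let $n\ge n_0$ be a power of two such that $J_{\sigma'}(n)\ge L$ for all $\sigma'\ne\sigma_P$. One exists because $J_{\sigma'}(n)\ge F_{\sigma'}(n)\to\infty$. Fix $\sigma'\ne\sigma_P$, and choose the pair in $\mc E(\sigma')$ with the largest $I=I_{ab}$. By \eqref{eq:FJI}, $I\ge\max\{L,F_{\sigma'}(n)\}$. By \eqref{eq:var}, $\E[Y_{ab}^2]\le C\kappa^3I^2$. The Paley--Zygmund inequality and Lemma~\ref{le:sketch} give
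\[
\Pp[\mc G\cap\{Y_{ab}\ge I/2\}]\ge c\kappa^{-3}.
\]
Condition on such labels in a round with $m=2^j\ge n$. Then $\Delta(\alpha,\alpha')\ge mI/(2n)$. A class that is not low has $s(\mc S_g)\ge16\kappa^2$, and there are at most $n$ such classes. By Lemma~\ref{le:count}(b), we may take
\[
B_1=\tO(n^{d/(d+2)})+CI,\qquad B_2=\tO(n^{(d-1)/(d+1)})+CI.
\]
Since $I\ge L$ and $\beta_j\le CL\log j$, the condition of Lemma~\ref{le:test} holds once $2^j/\log j$ exceeds a quantity of size $\tO(n\Gamma(n))$. Stage $j$ then fails to separate the pair with probability at most $(1-c\kappa^{-3})^{j^4}\le e^{-cj}$.

At most $K^2$ pairs are chosen as $\sigma'$ varies. Hence there is $j_0$ with $2^{j_0}\le\tO(n\Gamma(n))$ such that each stage $j\ge j_0$, whatever its past, eliminates all $\sigma'\ne\sigma_P$ with probability at least $7/8$. Stage $j$ uses at most $3Kj^52^j$ pulls on average. Summing over stages gives
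\[
\E_P[\tau]\le Cj_0^52^{j_0}\le\tO(n\Gamma(n)).
\]
In particular, \textsf{SaT} stops almost surely on every instance, and $n^*$ is finite. By Lemma~\ref{le:loo}, we may choose $n\le Cn^*$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:ach}}\label{sec:pach}
A \emph{score} is a function $f:\mc X\to[-\frac12,\frac12]$. Its \emph{gain} for the ordered pair $(a,b)$ on the instance $P$ is
\[
\sum_x\Big[(P_a(x)-P_b(x))f(x)-2(P_a(x)+P_b(x))f(x)^2\Big].
\]

\begin{lemma}\label{le:ver}
Let $P\in\Lambda$ and $n\ge1$. Suppose that each $\sigma'\ne\sigma_P$ has a pair in $\mc E(\sigma')$ and a procedure that returns a score after at most $n$ pulls on average. Suppose that on every renaming of $P$, this score has gain at least $L/n$ with probability at least $1/2$. Then $n^*_\delta(P)\le Cn$.
\end{lemma}
\begin{IEEEproof}
In attempt $j=1,2,\dots$, treat each of the chosen pairs $(a,b)$ as follows. Obtain a new score $f$, and then count the symbols in fresh batches of $\Poi(Cjn)$ pulls of both arms. With counts $X_x$ and $X'_x$, declare the pair separated if
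\[
Z\triangleq\sum_x\big[f(x)(X_x-X'_x)-f(x)^2(X_x+X'_x)\big]\ge\log(K^22^{j+1}/\delta).
\]
Output $\sigma_P$ once all the chosen pairs have been separated. Alternate these pulls with those of \textsf{SaT} at level $\delta/2$, and stop when either procedure stops.

If the two arms have equal distributions, then $\E[e^Z]\le1$, because $e^{z-z^2}\le1+z$ for $|z|\le\frac12$. By Markov's inequality and a union bound, the combined algorithm is $\delta$-correct.

If $f$ has gain at least $L/n$, then $\E[Z]\ge CjL$ and $\Var[Z]\le\frac94\E[Z]$. On a renaming of $P$, each attempt therefore separates a given pair with probability at least $1/4$. The expected cost is at most $\sum_jCjn(3/4)^{j-1}\le Cn$.
\end{IEEEproof}

Let $n=\max\{2n^\circ_\delta(P),n_0\}$. By \eqref{eq:TF}, each $\sigma'\ne\sigma_P$ has a pair with $F\triangleq F_{ab}(n)\ge cL$. The function
\[
h(v)=\frac{\sum_xt_x\mu_x(v)}{\sum_xs_x\mu_x(v)}\in[-1,1]
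\]
is the same for all renamings of $P$. Let $\bar h(x)$ be the average of $h(V_x)$ over $k=\lceil C\kappa^2\rceil$ independent pilot samples. Then $\E\sum_xt_x\bar h(x)=F$ and $\E\sum_xs_x\bar h(x)^2\le F$. By Lemma~\ref{le:count}(a),
\[
\Var\Big[\sum_xt_x\bar h(x)\Big]\le\frac Fk\max_x\theta_x^2\le\frac{F^2}{32}.
\]
With probability at least $3/4$, the first sum is at least $F/2$ and the second is at most $8F$. The score $\bar h/64$ then has gain at least $F/(256n)$. Lemma~\ref{le:ver} gives $n^*_\delta(P)\le C\kappa^2n$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:hard}}\label{sec:phard}
Choose $\sigma\ne\sigma'$ that attain $d$, and let $\mc B_1,\dots,\mc B_d$ be the corresponding components. For (a), it suffices to treat the three terms of \eqref{eq:Gamma} separately.

Call an instance \emph{good} if it is constant on the blocks of $\sigma$ and satisfies the following two conditions.
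\begin{enumerate}
\item[(i)] For all $a,b$ in different blocks, $\Delta(P_a,P_b)\ge cL/n$.
\item[(ii)] On any renaming, $Cn$ pulls on average suffice to recover the names of all symbols with probability at least $1/2$.
\end{enumerate}
The score $(P_a-P_b)/(4(P_a+P_b))$ has gain $\Delta(P_a,P_b)/8$. By Assumption~\ref{as} and Lemma~\ref{le:ver}, a good instance lies in $\Lambda_\sigma$ and has $n^*_\delta(P)\le Cn$.

We will construct a random array $\omega$ whose instance is good with probability at least $7/8$, and an array $\omega'$ that is constant on each component. If the divergence in Lemma~\ref{le:com} is less than $L/4$ for some $m$, then every $\delta$-correct algorithm has a good instance with $\E[\tau]\ge m/(32K)$.

\subsubsection{The first term}
Give the $j$th block of $\sigma$ the Bernoulli distribution with parameter $\frac14+\frac j{8K}\sqrt{L/n}$. Under $\omega'$, give all arms the parameter $\frac14$. The instance is good, and the divergence is at most $CmL/n$. We may take $m=cn$.

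\subsubsection{A common construction}
For $k\in\{d,d-1\}$ with $k\ge1$, let $R$ be the largest even integer with $(20\kappa R)^2R^k\le n$. Put
\[
\mc R=\{5\kappa r:r=R+1,\dots,2R\},\qquad B=R^k\ge\tOm(n^{k/(k+2)}).
\]
The alphabet consists of $d$ \emph{markers} and a set $\mc Z\subseteq(\mc R\cup\{0\})^d$ of at most $dB$ \emph{addresses}. Marker $i$ has weight $2$ under the arms in $\mc B_i$ and weight $1$ under all other arms. The remaining weights will satisfy
\[
\big|\sqrt{n\omega_a(z)}-z_i\big|\le1,\qquad a\in\mc B_i,\ z\in\mc Z.
\]
Then $1\le\|\omega_a\|\le C$. The markers ensure that $\Delta(P_a,P_b)\ge c$ for arms in different components.

Assign to each marker the address formed by the square roots of $n$ times its weights. Any two addresses differ by at least $5\kappa$ in some coordinate. By \eqref{eq:tail}, the counts in $\Poi(n\|\omega_a\|)$ pulls of each arm $a$ identify the address of every symbol with probability at least $1-n^{-8}$. This gives (ii).

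We split $\mc Z$ into pairs. For each block $\mc A$ of $\sigma$ and each pair $\{z,z'\}$, we draw an independent uniform sign $\xi_{\mc A}(z)=-\xi_{\mc A}(z')$. In both constructions below, $\omega'$ is obtained from $\omega$ by setting all signs to zero. The pairing makes $\|\omega_a\|$ constant on each component.

\subsubsection{The second term}
Take $k=d$ and $\mc Z=\mc R^d$. We may assume that $L\le B$, since otherwise the first term suffices. Put $\gamma=\sqrt{L/B}$ and
\[
n\omega_a(z)=z_i^2+\gamma\kappa R\,\xi_{\mc A}(z),\qquad a\in\mc A\subseteq\mc B_i.
\]
With probability at least $7/8$, the signs of any two blocks differ on at least $B/4$ addresses. Within a component, we then have $n\Delta(P_a,P_b)\ge cB\gamma^2=cL$ for arms in different blocks, so the instance is good.

The divergence is a sum over blocks and pairs of addresses. For each of them, the likelihood ratio has second moment $\cosh\vartheta$ under $\omega'$, where
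\[
\vartheta=|\mc A|\,\frac mn\,\gamma^2\kappa^2R^2\left(\frac1{z_i^2}+\frac1{z_i'^2}\right)\le\frac{K\gamma^2m}n.
\]
Each term of the divergence is at most $\log\cosh\vartheta\le\vartheta^2/2$. The total is at most $C(L^2/B)(m/n)^2$, so we may take $m=cn\sqrt{B/L}$.

\subsubsection{The third term}
For $d=1$ this term is at most one, so let $d\ge2$ and $k=d-1$. Let $\mc Z_i$ be the set of addresses with $z_i=0$ and all other coordinates in $\mc R$. Take $\mc Z=\bigcup_i\mc Z_i$, and form the pairs within each $\mc Z_i$. For a small constant $c_0$, put
\[
\eta=c_0(L/B)^{1/4},\qquad m=nB\eta/L=c_0n(B/L)^{3/4}.
\]
We may assume that $m\ge n$, which implies $\eta\le c_0$. Declare each pair \emph{active} or a \emph{decoy} by an independent fair coin. For $a\in\mc A\subseteq\mc B_i$, set
\[
\omega_a(z)=\begin{cases}z_i^2/n,&z\notin\mc Z_i,\\1/m,&z\in\mc Z_i\text{ is a decoy},\\\eta(1+\xi_{\mc A}(z)/2)/m,&z\in\mc Z_i\text{ is active}.\end{cases}
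\]
With probability at least $7/8$, the signs of any two blocks differ on at least $B/8$ active addresses of each $\mc Z_i$. Then $\Delta(P_a,P_b)\ge cB\eta/m=cL/n$ for arms in different blocks of a component, so the instance is good.

The divergence is a sum over pairs of addresses. For a pair in $\mc Z_i$, only the vector $v$ of its $2|\mc B_i|$ counts from the arms in $\mc B_i$ matters. Let $|v|$ be the sum of these counts and $v!$ the product of their factorials. Because of the decoys, $v$ has probability at least $e^{-2K}/(2\,v!)$ under $\omega'$. The two mixtures give $v$ the same probability if $|v|\le1$. Otherwise, their probabilities differ by at most $(3\eta/2)^{|v|}/(2\,v!)$. Their chi-square divergence is therefore at most
\[
e^{2K}\sum_{j\ge2}\frac{(9K\eta^2/2)^j}{j!}\le C\eta^4.
\]
The total divergence is at most $CB\eta^4=Cc_0^4L<L/4$. This proves (a).

\subsubsection{Proof of (b)}
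Keep the last address set, and put $\eta=(L/B)^{1/4}$. We show that some instance has $n^*_\delta(P)\le Cn$ and $n^\circ_\delta(P)\ge cn/\eta$. If $\eta>1/2$, the Bernoulli instance suffices, because $n^\circ_\delta(P)\ge L/T^*(P)\ge cn$.

If $\eta\le1/2$, place two symbols at each $z\in\mc Z_i$. Both have weight $z_j^2/n$ under the arms in $\mc B_j$ for $j\ne i$. Under $a\in\mc A\subseteq\mc B_i$, one is a decoy of weight $\eta/n$, and the other is active with weight $\eta^3(1+\xi_{\mc A}(z)/2)/n$. Fix the signs so that every ordered pair of distinct blocks has signs $(1,-1)$ on at least $B_0=\lceil B/8\rceil$ addresses of each $\mc Z_i$.

Arms in different components are handled by a score supported on the markers. For $a,b$ in different blocks of $\mc B_i$, identify the addresses as above and consider $B_0$ of them with signs $(1,-1)$. Wherever arm $a$ produced exactly one of the two symbols, guess that the other is active and give it a small constant score $c_1$. All other scores are zero.

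At each such address, the counts lead to a right guess with probability at least $\eta/2$, and to a wrong guess with probability at most $3\eta^3/2$. Since $B\eta\ge B^{3/4}$ is large, with probability at least $1/2$ all addresses are identified, at least $B_0\eta/4$ guesses are right, and at most $12B_0\eta^3$ are wrong. The gain is then at least
\[
\frac{B_0\eta^4}{n\|\omega_a\|}\left(\frac{c_1-4c_1^2}4-48c_1^2\right)\ge\frac{cL}n.
\]
Lemma~\ref{le:ver} gives $n^*_\delta(P)\le Cn$.

Now let $\{a,b\}\in\mc E(\sigma')$, so that both arms lie in one component $\mc B_i$, and let $\gamma\le1/\eta$. Revealing the address of $x$ can only increase $F_{ab}(\gamma n)$, and then only the addresses in $\mc Z_i$ contribute. Let $\mu$ and $\mu'$ be the count laws of the active symbol and the decoy at such an address. Its contribution is at most
\[
\gamma\eta^5\sum_v\frac{\mu(v)^2}{\mu'(v)}\le\gamma\eta^5e^{K\gamma\eta}\le e^K\gamma\eta^5.
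\]
Thus $F_{\sigma'}(\gamma n)\le e^K\gamma\eta L$. By \eqref{eq:TF}, $n^\circ_\delta(P)\ge cn/\eta$.\hfill\IEEEQED

\section{Discussions}\label{sec:disc}
\subsection{The Role of the Dimension}
An algorithm that does not know the names of the symbols must recognize them by their counts. On an instance that nearly satisfies two hypotheses, the vectors $\sqrt{\lambda_x}$ lie near a subspace of dimension at most $d$. A sample of size $n$ can then resolve about $n^{d/(d+2)}$ kinds of symbols, of which about $n^{(d-1)/(d+1)}$ are rare under some arm. A tailored algorithm knows the sign of $P_a-P_b$ on each kind, whereas \textsf{SaT} does not. This accounts for the second term of \eqref{eq:Gamma}. Among rare symbols, \textsf{SaT} also does not know which kinds to ignore, which accounts for the third.

Rare symbols also allow recognition by elimination: seeing a decoy identifies the symbol that shares its address. The smoothed instance does not capture this inference, and that is why \eqref{eq:fix} can fail below its threshold.

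\subsection{Comparison with \textsf{TaS-FW} and Limitations}
\textsf{SaT} samples all arms equally. This costs at most a factor $K$, which our bounds absorb, while the converse bounds hold for arbitrary adaptive sampling. We do not determine the dependence on $K$, and we have not optimized the logarithmic factors.

The sharp asymptotic constant can be approached at the same time. Give a fraction $\eta$ of the pulls to \textsf{SaT} and the rest to \textsf{TaS-FW}, both at level $\delta/2$. The combined algorithm satisfies Theorem~\ref{th:univ} up to a factor $1/\eta$. On instances of full support, it also satisfies the bound $(1+o(1))L/T^*(P)$ of \cite[Th.~2]{yhts} up to a factor $1/(1-\eta)$.

\section{Conclusion}\label{sec:concl}
We studied clustering and distribution matching at every confidence level and on alphabets of any size. The complexity of an instance is given by the asymptotic formula applied to a Poisson-smoothed instance, in a range of confidence levels whose exponent is sharp. The price of attaining this complexity with one algorithm is $\Gamma(n^*)$, up to logarithmic factors, for every problem in the framework. Two questions remain open: an explicit formula for $n^*$ when $d\ge2$ and $\delta$ is moderate, and the price when $K$ grows.

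\appendices
\section{Proof of Lemma~\ref{le:sketch}}\label{app:sketch}
Consider one symbol and one arm, with mean $\lambda$. Given $W$, the count $V$ is $\Bin(W,1/2)$, so the law of the sketch given $W$ does not depend on $\lambda$. Let $k\le l$, $\lfloor\sqrt v\rfloor=k$, and $\lfloor\sqrt w\rfloor=l$. Multiplying the binomial and hypergeometric probabilities gives
\[
\Pp[V=v,r\mid W=w]=\left[\frac{2^{-w}w!}{(w-k^2)!}\binom{w-l^2}r\right]\left[\frac{(v-k^2)!}{v!}\binom{l^2-k^2}{v-k^2-r}\right].
\]
This also holds for $v>w$, where one of the binomial coefficients vanishes. Given $(k,l,r)$, the law of $V$ is thus proportional to the second bracket, which involves neither $w$ nor $\lambda$. The arms are independent, so the first assertion follows.

There are at most $Kn$ symbol--arm pairs with $\lambda\ge1$. For each of them, \eqref{eq:tail} controls $k$ and $l$. If $V\le3W/4$, the hypergeometric mean is at most $(2\sqrt W)^2/(W/4)=16$. In that case $r\ge\kappa$ has conditional probability at most $\E\binom r\kappa\le16^\kappa/\kappa!$. Also, $r\ge\kappa$ requires $W\ge\kappa^2/4$, and for such $W$ we have $\Pp[V>3W/4\mid W]\le e^{-\kappa^2/32}$.

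If $\lambda<1$, the conditions defining $\mc G$ hold unless $W>\kappa$, which has probability at most $\lambda2^\kappa/\kappa!$. These bounds sum to at most $Kn2^\kappa/\kappa!$. A union bound with $C_0$ large completes the proof.

\section{Proof of Lemma~\ref{le:count}}\label{app:count}
(a) Restrict each $\mu_x$ to the set $\{v:\|\sqrt v-u_x\|_\infty\le\kappa\}$. This changes $F_{ab}(n)$ by at most one. Consider $v$ with $|\sqrt{v_a}-\sqrt{v_b}|\ge4\kappa$. For each $x$ that still contributes at $v$, the numbers $u_{xa}\pm u_{xb}$ lie between $\frac12$ and $\frac32$ times $\sqrt{v_a}\pm\sqrt{v_b}$. Moreover, $\epsilon_x$ lies between one and two times $(u_{xa}-u_{xb})/(u_{xa}+u_{xb})$.

All these $\epsilon_x$ therefore have the same sign and lie within a factor $18$ of one another. The summand at $v$ is at least $18^{-2}\sum_x\mu_x(v)\theta_x^2$. For a far symbol, every retained $v$ is of this kind, and the retained mass is at least $1/2$. Summing over $v$ proves the first claim. The second follows because $\theta_x^2\le72\kappa^2$ for symbols that are not far.

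(b) By (a), at most $C(F_{\sigma'}(n)+1)$ symbols are far for some pair in $\mc E(\sigma')$. For $R\ge1$, at most $Kn/R^2$ symbols have $\|u_x\|_\infty>R$. For each remaining symbol, the coordinates of $u_x$ differ by at most $6K\kappa$ within each component of $\mc E(\sigma_P)\cup\mc E(\sigma')$.

On $\mc G$, the label of such a symbol is determined, up to $(C\kappa)^{3K}$ possibilities, by the integer parts of one coordinate of $u_x$ per component. There are at most $d$ components, so these symbols occupy $\tO(R^d)$ classes. For a low label, one of the chosen coordinates is at most $C\kappa$, which leaves $\tO(R^{d-1})$ classes. Take $R=n^{1/(d+2)}$ for the first count and $R=n^{1/(d+1)}$ for the second.

\section{Proof of Lemma~\ref{le:mom}}\label{app:mom}
We discard the symbols with $s_x=0$. Write $\epsilon(\mc S)=t(\mc S)/s(\mc S)$, let $\mc N_x$ be the class of $x$ with $x$ removed, and put
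\[
w_x=\frac{s_x}{s_x+s(\mc N_x)},\qquad q_x=\theta_x^2+s_x\epsilon(\mc N_x)^2.
\]
The $w_x$ sum to one over each class, and $q_x\le2s_x$. On $\mc G$, symbols $x$ and $y$ in the same class satisfy $\sqrt{s_x}\le\sqrt{s_y}+3\kappa$. Since $\epsilon(\mc N_x)$ is zero or an average of such $\epsilon_y$, on $\mc G$ we have
\begin{equation}\label{eq:q}
q_x\le3\max_{y:G_y=G_x}\theta_y^2+18\kappa^2.
\end{equation}
When a label $g$ is fixed, we write $\mc S=\mc S_g$ and $p_x=\Pp[G_x=g]$. Symbols join $\mc S$ independently, and $p_x\le1/2$ because of the fair bit.

\emph{Proof of \eqref{eq:mean}.} Put $h=\E t(\mc S)/\E s(\mc S)$ and $f_g=h^2\,\E s(\mc S)$. Since $t(\mc S)-hs(\mc S)$ has mean zero,
\begin{align*}
\E\psi(\mc S)-f_g&=\E[(t(\mc S)-hs(\mc S))\,\epsilon(\mc S)]=\sum_xs_x(\epsilon_x-h)\,\mathrm{Cov}\big(1\{x\in\mc S\},\epsilon(\mc S)\big)\\
&=\E\sum_{x\in\mc S}(1-p_x)\,w_xs_x(\epsilon_x-h)(\epsilon_x-\epsilon(\mc N_x))\le f_g+2\,\E\sum_{x\in\mc S}w_xq_x.
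\end{align*}
The last step uses $|(\epsilon-h)(\epsilon-\epsilon')|\le2\epsilon^2+h^2+\epsilon'^2$.

By Lemma~\ref{le:sketch}, $\sum_gf_g=\Delta_{ab}[G_x]\le\Delta_{ab}[W_x]\le F_{ab}(2n)$. On $\mc G$, \eqref{eq:q} bounds the sum of $w_xq_x$ over the low classes by $C\kappa^2$ times their number, plus $3\sum_{x\text{ far}}\theta_x^2$. Off $\mc G$, this sum is at most $4n$. Lemma~\ref{le:count} now gives \eqref{eq:mean}.

\emph{Proof of \eqref{eq:var}.} Deleting $x$ changes $Y_{ab}$ by $\phi_x=\psi(\mc N_x\cup\{x\})-\psi(\mc N_x)$, and the value after deletion does not depend on $G_x$. The Efron--Stein inequality \cite[Th.~3.1]{blm} therefore gives $\Var[Y_{ab}]\le\sum_x\E[\phi_x^2]$. For a suitable sign,
\[
\sqrt{\psi(\mc N_x\cup\{x\})}=\Big|\sqrt{(1-w_x)\psi(\mc N_x)}\pm\sqrt{w_x}\,\theta_x\Big|.
\]
Since $w_x\psi(\mc N_x)\le s_x\epsilon(\mc N_x)^2$, this differs from $\sqrt{\psi(\mc N_x)}$ by at most $\sqrt{2w_xq_x}$. Hence
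\[
\phi_x^2\le4q_xw_x\big(\psi(\mc N_x\cup\{x\})+\psi(\mc N_x)\big).
\]
Off $\mc G$, these bounds sum to at most $64n^2$. On $\mc G$, we have $q_x\le C(I_{ab}+\kappa^2)$ by \eqref{eq:q}, Lemma~\ref{le:count}(a), and \eqref{eq:FJI}. Also, $\sum_xw_x\psi(\mc N_x\cup\{x\})=Y_{ab}$. It thus suffices to prove
\begin{equation}\label{eq:rem}
\E\sum_xw_x\psi(\mc N_x)\le2\kappa I_{ab}+1.
\end{equation}

Fix $g$. Put $R(z)=\sum_xp_xs_x/(s_x+z)$ and $z_0=\inf\{z\ge0:R(z)\le\kappa\}$. By independence, the terms with $x\in\mc S$ and $s(\mc N_x)\ge z_0$ have expected sum
\[
\E\sum_{x\notin\mc S}\frac{p_x}{1-p_x}\,\frac{s_x}{s_x+s(\mc S)}\,\psi(\mc S)\,1\{s(\mc S)\ge z_0\}\le2\kappa\,\E\psi(\mc S).
\]
Terms with $s(\mc N_x)<z_0$ require $z_0>0$, in which case $R(z_0)=\kappa$ and $z_0\le\E s(\mc S)$. Their sum is at most $z_0$, because $\psi\le s$. They occur only if $\sum_{y\in\mc S}s_y/(s_y+z_0)\le2$. The left side is a sum of independent variables in $[0,1]$ with mean $\kappa$, so this event has probability at most $e^{2-\kappa/2}$. Summed over $g$, these terms contribute at most $2ne^{2-\kappa/2}\le1$. This proves \eqref{eq:rem}.

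\section{Proof of Lemma~\ref{le:test}}\label{app:test}
Put $z_g=\alpha_g+\alpha'_g$ and $\epsilon_g=(\alpha_g-\alpha'_g)/z_g$. Given $S_g$, the difference $X_g-X'_g$ is a sum of $S_g$ independent signs with mean $\epsilon_g$. Write $T_i=\sum_{g\in\mc I_i}U_g$.

Suppose that $\alpha=\alpha'$, and condition on all the $S_g$. For $S_g\ge1$, the variable $(X_g-X'_g)/\sqrt{S_g}$ is $1$-sub-Gaussian. Therefore $\E[e^{\eta U_g}]\le e^{-\eta}(1-2\eta)^{-1/2}$, and
\[
\log\E[e^{\eta T_i}]\le\frac{|\mc I_i|\eta^2}{1-2\eta},\qquad0<\eta<\tfrac12.
\]
A variable with this property exceeds $2\sqrt{|\mc I_i|\beta}+2\beta$ with probability at most $e^{-\beta}$ \cite[proof of Lemma~1]{lm}. This proves the first claim.

For the second, write $\Delta=\Delta(\alpha,\alpha')=\sum_gz_g\epsilon_g^2$. Expanding the square gives
\[
\E[U_g\mid S_g]=(S_g-1)_+\epsilon_g^2,\qquad\Var[U_g\mid S_g]\le2+4(S_g-1)_+\epsilon_g^2.
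\]
Hence $\E[U_g]=\epsilon_g^2(z_g-1+e^{-z_g})$. Since $\Var[(S_g-1)_+]\le z_g$, we also get $\Var[U_g]\le3+5\E[U_g]$.

Suppose first that the classes with $z_g\ge1$ carry at least half of $\Delta$. Then $\E[T_1]\ge\Delta/(2e)$, $\Var[T_1]\le3B_1+5\E[T_1]$, and $|\mc I_1|\le B_1$. The claim follows from Chebyshev's inequality.

Otherwise, the classes with $z_g<1$ carry at least half of $\Delta$, and there are at most $2B_2$ of them. By the Cauchy--Schwarz inequality,
\[
\E[T_2]=\sum_g\frac{\epsilon_g^2z_g^2e^{-z_g}}2\ge\frac1{2e}\sum_{g:z_g<1}(z_g\epsilon_g^2)^2\ge\frac{\Delta^2}{16eB_2}.
\]
Also, $\Var[T_2]\le\E|\mc I_2|=\sum_gz_g^2e^{-z_g}/2\le2B_2$. The assumed lower bound on $\Delta$ gives $\Delta^2/B_2\ge C^2\max\{\sqrt{B_2\beta},\beta\}$. The claim follows from Chebyshev's inequality for $T_2$ and Markov's inequality for $|\mc I_2|$.

\end{document}
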